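# A Sharp Radius Threshold for Solving Wasserstein Distributionally Robust Two-stage Linear Programs with Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust two-stage linear programs over Euclidean Wasserstein balls are NP-hard when the uncertainty enters the constraints. Worst-case analysis lets an adversary choose the samples, whereas in applications they are random. This paper determines the complexity when the linear program is arbitrary and each of the $N$ samples in $\mathbb R^m$ carries Gaussian noise of level $\sigma$. For the $\infty$-Wasserstein ball there is a threshold at radius $\sigma/\sqrt m$. Below a constant multiple of it, the worst-case cost of a given decision and a worst-case distribution are computed *exactly* in polynomial time with high probability. A factor $m^{\gamma}$ above it, for any $\gamma>0$, this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every order $r>1$ and radius $\epsilon$, a constraint generation algorithm solves the whole program in polynomial time. Its normalized error has two terms, which scale as $(\epsilon\sqrt m/\sigma)^{r-1}$ and $N^{-(1-1/r)}$, and both exponents are optimal. The 1-Wasserstein ball is the only one that gains nothing from random samples.

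**Note to Practitioners.** The order of a Wasserstein ball is often chosen for computational convenience, and order one is commonly regarded as the easy choice. With the Euclidean distance, continuous data and a small radius, the ranking is reversed: a higher order can be solved more accurately. The method needs only convex subproblems and no special recourse structure. The results are theoretical. The running time bounds have high degree, and no experiments are reported.

## I. Introduction

In a two-stage linear program, a first decision is made before a random vector is observed, and a recourse decision is made afterwards. When the distribution is known only through samples, the distributionally robust (DR) approach minimizes the largest expected cost over a Wasserstein ball around the empirical distribution [2].

The main obstacle is computation. Wang, You, Song and Zhang [1] study the Euclidean 1-Wasserstein ball. With uncertainty in the constraints, they show that the model is NP-hard, and that it is a second-order conic program (SOCP) once the extreme points of the dual recourse polyhedron are listed. Their constraint generation algorithm collects extreme points from the samples and from a nonconvex subproblem. Its iteration bound is the total number of extreme points, yet in an experiment with $2^{20}$ of them it uses fewer than 200 on average. The models of order $2$ [3] and order $\infty$ [4], [5] are NP-hard as well.

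The samples, however, are not chosen by an adversary. This raises the question that we answer here: *if the samples are random, can the few relevant extreme points be found in polynomial time, whatever the linear program is?*

The answer depends on the order $r$ and on the normalized radius
$$\rho=\epsilon\sqrt m/\sigma ,$$
where $\epsilon$ is the radius, $m$ is the dimension of the uncertainty and $\sigma$ is the noise level of the samples. Let $L$ be the Lipschitz constant of the recourse cost. Ignoring the ambiguity causes an error of at most $\epsilon L$, so we measure errors in this unit. Suppose for this summary that $m$ is at least logarithmic in the other parameters. The contributions are as follows.

- For $r=\infty$ and $\rho$ below an absolute constant, the worst-case cost of a given decision is computed exactly in polynomial time with high probability. So is a worst-case distribution, which moves each sample to a single point (Theorem 2).
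- For every $r>1$, the DR program with $n$ first-stage variables is solved in polynomial time with error $O(\rho)^{r-1}+\tilde O(n/N)^{1-1/r}$ (Theorem 3).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the first term cannot be improved by any power of $m$, even for standard Gaussian samples. For $r=\infty$, a constant error is unavoidable once $\rho\ge m^\gamma$ (Theorem 4).
- Under the same assumption, the exponent of $N$ in the second term cannot be improved (Theorem 5).

Radius selection rules of order $N^{-1/2}$ are now standard [8], [9]. With $\epsilon=\sigma\sqrt{n/N}$ we have $\rho=\sqrt{mn/N}$, so the tractable regime begins at about $mn$ samples.

Section II formulates the problem. Section III solves the nonconvex subproblem at a random sample, and Section IV applies this to the DR program. Section V proves the lower bounds, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The density of $\mathcal N(0,s^2I)$ on $\mathbb R^m$ is $\varphi_s$, and $\Gamma$ is the standard Gaussian measure. We read $t^\infty$ as $0$, $1$ or $\infty$ according as $t<1$, $t=1$ or $t>1$.

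## II. Problem Formulation

### A. The Two-stage Linear Program

The first-stage decision is $x\in\mathcal X\subset\mathbb R^n$, and the uncertain vector is $\xi\in\mathbb R^m$. The recourse cost is
$$Q(x,\xi)=\min\{z^Ty:\ A(\xi)x+By\ge b(\xi),\ y\ge0\},$$
where $A(\xi)=A_0+\sum_j\xi_jA_j$ and $b(\xi)=b_0+\sum_j\xi_jb_j$. The numbers of recourse variables and constraints are arbitrary.

**Assumption 1.** $\mathcal X$ and $\mathcal P=\{p\ge0:B^Tp\le z\}$ are nonempty polytopes given by rational inequalities.

Put $a(x)=b_0-A_0x$ and $C(x)=[b_1-A_1x,\dots,b_m-A_mx]^T$. Linear programming duality gives
$$Q(x,\xi)=\max_{p\in\mathcal P}\ \{a(x)^Tp+(C(x)p)^T\xi\}.\tag{1}$$
We call $C(x)p$ the *slope* of $p$, and set $L=\max_{x\in\mathcal X,\,p\in\mathcal P}\|C(x)p\|$. The algorithms do not need to know $L$.

### B. The Distributionally Robust Problem

Let $\mathbb F_N$ be the empirical distribution of the samples $\hat\xi^1,\dots,\hat\xi^N$. Fix an order $r\in[1,\infty]$, rational if finite, and let $1/r+1/q=1$. The distance $W^r(\mathbb F,\mathbb F')$ is the smallest $L^r$ norm of $\|\xi-\xi'\|$ over all couplings of $\mathbb F$ and $\mathbb F'$. The DR problem is
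$$J^*=\min_{x\in\mathcal X}J(x),\qquad J(x)=c^Tx+\beta(x),\qquad \beta(x)=\sup_{W^r(\mathbb F,\mathbb F_N)\le\epsilon}\mathbb E_{\mathbb F}[Q(x,\xi)],\tag{2}$$
where $\mathbb F$ ranges over distributions on $\mathbb R^m$.

For a compact $\mathcal S\subseteq\mathcal P$, let $\beta_{\mathcal S}$ and $J_{\mathcal S}$ be obtained by restricting (1) to $p\in\mathcal S$. They are convex minorants of $\beta$ and $J$.

For $1<r<\infty$ and a Lipschitz function $F$, the worst-case expectation of $F$ equals [7]
$$\inf_{\lambda'>0}\Big\{\lambda'\epsilon^r+\frac1N\sum_i\sup_\xi\big[F(\xi)-\lambda'\|\xi-\hat\xi^i\|^r\big]\Big\}.$$
Substitute $\lambda'=\lambda/(r\epsilon^{r-1})$ and maximize over $\xi$. This gives $\beta_{\mathcal S}(x)=\inf_{\lambda>0}G_{\mathcal S}(x,\lambda)$, where
$$G_{\mathcal S}(x,\lambda)=\frac{\epsilon\lambda}{r}+\frac1N\sum_{i=1}^N\max_{p\in\mathcal S}\big\{a(x)^Tp+(C(x)p)^T\hat\xi^i+\Omega_\lambda(C(x)p)\big\},\qquad \Omega_\lambda(v)=\frac{\epsilon\|v\|^q}{q\lambda^{q-1}}.\tag{3}$$
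Formula (3) also holds for $r=\infty$, where each sample moves by at most $\epsilon$. In that case $\Omega_\lambda(v)=\epsilon\|v\|$ and $\lambda$ plays no role. The difficulty lies in the inner problems of (3), each of which maximizes a convex function over a polytope.

### C. Random Samples

**Assumption 2.** $\hat\xi^i=\bar\xi^i+\sigma g^i$, where the centers $\bar\xi^i$ are arbitrary and unknown, and the $g^i$ are independent standard Gaussian vectors.

By conditioning on the centers, this covers independent samples from any Gaussian law with covariance at least $\sigma^2I$, and from any mixture of such laws.

The linear program is fixed before the noise is drawn. Its encoding length, including $\epsilon$, $\sigma$ and an upper bound on the norms of the centers, is denoted by $\mathcal I$. As in [15], an algorithm reads polynomially many digits of each sample. Probabilities refer to the noise and to the random choices of the algorithm.

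### D. Comparisons with the State of the Art

- **Exact methods.** Known polynomial reformulations require a polyhedral ground norm or special recourse structure [2]–[4]. For general recourse with the Euclidean norm, the methods of [1] and [3] use a nonconvex subproblem or a copositive program.
- **Small radii.** First-order expansions [10]–[12] and asymptotic optimality results [5], [6] fix the instance and let the radius vanish. For smooth losses, a small radius makes the subproblem concave [13]. Here the loss is not smooth, and every ball of inverse polynomial radius near the data may meet exponentially many linear pieces. Our threshold involves no condition number of the linear program.
- **Smoothed analysis.** The viewpoint is that of [14], [15]. The result of [16] on quasi-concave minimization requires a fixed rank. Here $m$ is part of the input, and only the samples are random.
- **Techniques.** Lemma 1 uses Minty's parametrization of a monotone map [17], as do the Steiner formulas for convex functions [18]. It combines this with the behavior of Gaussian overlaps under expansions, which also appears in [19]. Algorithm 1 is a randomized proximal form of mountain climbing [20]. The lower bound uses hierarchical networks [21] and superconcentration [22], with Nazarov's random polytopes [23] as the model.

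## III. The Subproblem at a Random Sample

In this section $a$ and $C$ are fixed, and
$$H(p,\xi)=a^Tp+(Cp)^T\xi+\Omega(Cp),\qquad \Psi(\xi)=\max_{p\in\mathcal P}H(p,\xi).$$
The function $\Omega$ is convex with $\Omega(0)=0$. We require a subgradient selection $\omega$ with $\omega(0)=0$ and
$$\|\omega(v)-\omega(w)\|\le\kappa\,\frac{\|v-w\|}{\|v\|}\qquad\text{for all }v,w\in C\mathcal P\cup\{0\},\ v\neq0.\tag{4}$$
In particular, $0\le\Omega(v)\le\kappa\|v\|$ on $C\mathcal P$.

If all slopes have norm at most $L$, then $\Omega_\lambda$ satisfies (4) whenever
$$\kappa\ge3q\epsilon(L/\lambda)^{q-1}.\tag{5}$$
To see this, take $\omega(v)=\epsilon(\|v\|/\lambda)^{q-1}v/\|v\|$. The case $w=0$ is immediate, and by symmetry it suffices to treat $\|v\|\ge\|w\|>0$. The unit vectors along $v$ and $w$ differ by at most $2\|v-w\|/\|v\|$. Moreover, $1-(\|w\|/\|v\|)^{q-1}\le q\|v-w\|/\|v\|$, and $q+2\le3q$.

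The function $\Psi$ is convex and piecewise linear. Wherever it is differentiable, every maximizer has slope $\nabla\Psi(\xi)$. Call $Cp$ a *$\Delta$-optimal slope at $\xi$* if $H(p,\xi)\ge\Psi(\xi)-\Delta$. Such a slope $v$ satisfies $\Psi(\xi')\ge\Psi(\xi)-\Delta+v^T(\xi'-\xi)$ for all $\xi'$. Adding two such inequalities shows that $\Delta$-optimal slopes $v$ at $\xi$ and $v'$ at $\xi'$ satisfy
$$(v-v')^T(\xi-\xi')\ge-2\Delta.\tag{6}$$

### A. A Volume Inequality

By (6), the map $\xi\mapsto\xi+tv$ spreads out any region on which the slopes vary strongly. For small $t$ it also moves each point only slightly, so there is little room for such a region. The next lemma makes this precise.

**Lemma 1.** Let $\mathcal A\subseteq\{\|\xi\|\le R\}$ be a Borel set. Let $(V_\xi)_{\xi\in\mathcal A}$ be a measurable family of random vectors with $\|V_\xi\|\le\bar\nu$, and let $(V'_\xi)$ be an independent copy. Suppose that $V_\xi$ and $V'_{\xi'}$ always satisfy (6). Let $s,t>0$, and suppose that for every $\xi\in\mathcal A$,
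$$\int_{\mathcal A}\varphi_s(\xi-\xi')\,E(\xi,\xi')\,d\xi'\le\chi,\qquad E(\xi,\xi')=\mathbb E\exp\Big(-\frac{t^2\|V_\xi-V'_{\xi'}\|^2}{2s^2}\Big).$$
Then
$$\Gamma(\mathcal A)\le\chi\exp\Big(t\bar\nu R+\frac{t^2\bar\nu^2}2+\frac{ms^2}4+\frac{2t\Delta}{s^2}\Big).$$

*Proof.* Define
$$f(u)=\int_{\mathcal A}\sqrt{\varphi_1(\xi)}\ \mathbb E\,\varphi_{s/\sqrt2}(u-\xi-tV_\xi)\,d\xi .$$
By (6),
$$\|\xi-\xi'+t(V_\xi-V'_{\xi'})\|^2\ge\|\xi-\xi'\|^2+t^2\|V_\xi-V'_{\xi'}\|^2-4t\Delta.$$
Since $\varphi_{s/\sqrt2}*\varphi_{s/\sqrt2}=\varphi_s$, it follows that
$$\int f^2\le e^{2t\Delta/s^2}\iint_{\mathcal A\times\mathcal A}\sqrt{\varphi_1(\xi)\varphi_1(\xi')}\,\varphi_s(\xi-\xi')E(\xi,\xi')\,d\xi\,d\xi'\le e^{2t\Delta/s^2}\chi\,\Gamma(\mathcal A).$$
The last step bounds the geometric mean by the arithmetic mean and uses the symmetry of $E$.

For a lower bound, let $U_\xi=\xi+tV_\xi+sg/\sqrt2$, where $g$ is an independent standard Gaussian vector. Then $\mathbb E\|U_\xi\|^2\le\|\xi\|^2+Z$ with $Z=2t\bar\nu R+t^2\bar\nu^2+ms^2/2$. Jensen's inequality gives
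$$\int f\sqrt{\varphi_1}=\int_{\mathcal A}\sqrt{\varphi_1(\xi)}\ \mathbb E\sqrt{\varphi_1(U_\xi)}\,d\xi\ge e^{-Z/4}\,\Gamma(\mathcal A).$$
Finally, $(\int f\sqrt{\varphi_1})^2\le\int f^2$ by the Cauchy–Schwarz inequality. Combining the three bounds proves the lemma. ∎

### B. The Slopes at a Random Sample

At every resolution $\theta$, random noise has a fair chance of preserving the optimal slope, and there are few well-separated near-optimal slopes.

**Lemma 2.** Let $\eta\in(0,1/e]$, $\ell=\ln(1/\eta)$ and $\kappa\le10^{-4}/\sqrt{m+\ell}$. Fix $\nu>0$ and $\theta\in(0,2\nu]$, and put $\mu=\kappa/\nu$. Let $\xi$ be standard Gaussian. With probability at least $1-10\eta$, both statements below hold.

(i) If $\|\nabla\Psi(\xi)\|\le2\nu$, then the set
$$\mathcal D(\xi)=\{g:\ \|\nabla\Psi(\xi+\mu\theta g)-\nabla\Psi(\xi)\|\le\theta/32\}$$
satisfies $\Gamma(\mathcal D(\xi))\ge\eta^2$.

(ii) Every set of $2\mu\theta^2$-optimal slopes at $\xi$, with norms at most $3\nu$ and pairwise distances at least $\theta/4$, has fewer than $M=\lceil\eta^{-2}\rceil$ elements.

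*Proof.* We apply Lemma 1 twice, with $R=\sqrt m+\sqrt{2\ell}$, $\bar\nu=3\nu$ and $t=1024\mu\ell$. Gaussian concentration gives $\Gamma(\|\xi\|>R)\le\eta$. We have $t\bar\nu=3072\kappa\ell$ and $R\le2\sqrt{m+\ell}$. Since $\mu\theta\le2\kappa$, both choices of $s$ below satisfy $s^2\le16384\kappa^2\ell$. Hence
$$t\bar\nu R+\frac{t^2\bar\nu^2}2+\frac{ms^2}4\le(0.62+0.05+0.01)\,\ell\le\ell.$$

Let $\mathcal A$ be the set of differentiability points with $\|\xi\|\le R$ at which (i) fails. Take $V_\xi=\nabla\Psi(\xi)$, $\Delta=0$ and $s=\mu\theta$. Split the integral in Lemma 1 according to whether $(\xi'-\xi)/s\in\mathcal D(\xi)$. This bounds it by $\eta^2+e^{-512\ell^2}\le2\eta^2$. Therefore $\Gamma(\mathcal A)\le2\eta$.

Next let $\mathcal A$ be the set of points with $\|\xi\|\le R$ at which (ii) fails. The tuples $(\xi,v_1,\dots,v_M)$ that witness a failure form a compact set, so the lexicographically first witness is a Borel function of $\xi$. Let $V_\xi$ be uniform on this witness. Take $\Delta=2\mu\theta^2$ and $s^2=2t\Delta$. At most one $v_j$ is closer than $\theta/8$ to any given vector, so
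$$E(\xi,\xi')\le\frac1M+\exp\Big(-\frac{t^2\theta^2}{128s^2}\Big)=\frac1M+e^{-2\ell}\le2\eta^2 .$$
Therefore $\Gamma(\mathcal A)\le2\eta^2e^{\ell+1}\le6\eta$. Adding the three probabilities completes the proof. ∎

### C. The Algorithm

For $\mu>0$, let $\Pi(u)$ be a solution of the convex quadratic program
$$\max_{p\in\mathcal P}\ \Big\{a^Tp+(Cp)^Tu-\frac\mu2\|Cp\|^2\Big\}.\tag{7}$$
Put $W(u)=C\Pi(u)$ and $\Lambda(v)=\omega(v)+\mu v$. After maximizing over $p$ with a fixed slope, (7) is $\mu$-strongly concave in the slope. So $W$ is single-valued and $(1/\mu)$-Lipschitz.

Suppose that $p'$ maximizes $H(\cdot,\xi')$ and has slope $v'$. By convexity of $\Omega$, it also maximizes $a^Tp+(Cp)^T(\xi'+\omega(v'))$. It maximizes $-\frac\mu2\|Cp-v'\|^2$ as well. Hence
$$v'=W(\xi'+\Lambda(v')).\tag{8}$$
Algorithm 1 iterates this fixed-point map with added noise, and halves the resolution in each round.

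---
**Algorithm 1.** Randomized ascent for the subproblem

**Input:** a sample $\xi$, a bound $\bar L$ on the norms of the slopes, and parameters $\kappa,\eta,T$. Let $\ell$ and $M$ be as in Lemma 2.

1. Compute a maximizer $p_0$ of $a^Tp+(Cp)^T\xi$ over $\mathcal P$.
2. For each $\nu=\bar L2^{-j}$ with $j\in[T]$, set $\mu=\kappa/\nu$, $\theta=2\nu$ and $\mathcal V=\{0\}$. Then perform the following round $T$ times.
   - (a) For each $v\in\mathcal V$, draw $\lceil e^4\ell\eta^{-4}\rceil$ standard Gaussian vectors $g$. For each $g$, compute $w=W(\xi+\Lambda(v)+\mu\theta g)$ and the candidate $p=\Pi(\xi+\Lambda(w))$.
   - (b) Keep the candidates with $\|Cp\|\le3\nu$ whose value $H(p,\xi)$ is within $\mu\theta^2$ of the best value of this round.
   - (c) Let $\mathcal V$ be a maximal subset of their slopes with pairwise distances at least $\theta/4$, truncated to $M$ elements. Halve $\theta$.
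3. Return the best of $p_0$ and all candidates.
---

**Theorem 1.** Let $\xi\sim\mathcal N(\bar\xi,\sigma^2I)$ and $\eta\in(0,1/e]$. Suppose that (4) holds with
$$\kappa\le10^{-4}\sigma/\sqrt{m+\ln(1/\eta)}.$$
Then Algorithm 1 solves $O(T^2\eta^{-7})$ convex quadratic programs. With probability at least $1-11T^2\eta$, its output $p$ satisfies
$$H(p,\xi)\ge\Psi(\xi)-\kappa\bar L2^{-T}.$$

*Proof.* The count is immediate. Absorbing $\bar\xi$ into $a$ and dividing $H$ by $\sigma$, we may take $\xi$ to be standard Gaussian. With probability at least $1-10T^2\eta$, the conclusions of Lemma 2 hold for all $T^2$ pairs $(\nu,\theta)$ and $\Psi$ is differentiable at $\xi$. Fix such a $\xi$. Let $p^*$ be a maximizer and $v^*=Cp^*$.

If $\|v^*\|<\bar L2^{-T}$, then $H(p_0,\xi)\ge\Psi(\xi)-\Omega(v^*)$ and the claim follows. Otherwise consider the value of $\nu$ with $\nu\le\|v^*\|\le2\nu$. By (4),
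$$\|\Lambda(v)-\Lambda(v^*)\|\le2\mu\|v-v^*\|\qquad\text{for }v\in C\mathcal P\cup\{0\}.\tag{9}$$
We show that every round starts with some $v\in\mathcal V$ satisfying $\|v-v^*\|\le\theta$. In the first round $v=0$ has this property.

*Step 1: a successful draw.* Put $e_0=(\Lambda(v)-\Lambda(v^*))/(\mu\theta)$, so that $\|e_0\|\le2$ by (9). A change of measure and the Cauchy–Schwarz inequality give
$$\mathbb P\big(g+e_0\in\mathcal D(\xi)\big)\ge e^{-\|e_0\|^2}\,\Gamma(\mathcal D(\xi))^2\ge e^{-4}\eta^4.$$
So some draw satisfies $g+e_0\in\mathcal D(\xi)$, except with probability $\eta$.

For this draw, let $\xi'=\xi+\mu\theta(g+e_0)$ and $v'=\nabla\Psi(\xi')$. Then $\|v'-v^*\|\le\theta/32$ and $w=W(\xi'+\Lambda(v^*))$. By (8) and (9), $\|w-v'\|\le2\|v'-v^*\|$. Hence $\|w-v^*\|\le3\theta/32$.

*Step 2: the resulting candidate.* Let $p=\Pi(\xi+\Lambda(w))$. Applying (8) at $\xi$, and then (9), gives $\|Cp-v^*\|\le3\theta/16$. Moreover, $p$ maximizes over $\tilde p\in\mathcal P$ the function
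$$S(\tilde p)=a^T\tilde p+(C\tilde p)^T\xi+\Omega(w)+\omega(w)^T(C\tilde p-w)-\frac\mu2\|C\tilde p-w\|^2,$$
which is at most $H(\tilde p,\xi)$. By convexity and (4),
$$\Omega(v^*)-\Omega(w)-\omega(w)^T(v^*-w)\le(\omega(v^*)-\omega(w))^T(v^*-w)\le\mu\|v^*-w\|^2.$$
Consequently,
$$H(p,\xi)\ge S(p^*)\ge\Psi(\xi)-\tfrac32\mu\|w-v^*\|^2\ge\Psi(\xi)-\mu\theta^2/64.\tag{10}$$

*Step 3: pruning.* We have $\|Cp\|<3\nu$, so (10) shows that $p$ survives step (b). It also shows that every survivor has a $2\mu\theta^2$-optimal slope. By Lemma 2(ii), no truncation occurs in step (c). The new list therefore has an element within $\theta/4$ of $Cp$, and hence within $\theta/2$ of $v^*$. This completes the induction.

In the last round $\theta=4\nu2^{-T}$, and (10) gives the stated accuracy. The draws fail in some round with probability at most $T\eta$. ∎

For $\Omega=\Omega_\lambda$, the algorithm runs in polynomial time in the bit model. Round each argument $u$ of (7) to polynomially many digits, and solve (7) exactly [24]. The map $W$ is Lipschitz, and the inequalities in Step 3 have slack proportional to $\theta$ or $\mu\theta^2$. The rounding errors are therefore absorbed.

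## IV. Solving the Distributionally Robust Problem

### A. The Exact Worst-case Cost and Distribution

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1–2 hold, let $r=\infty$ and let $\delta\in(0,1/2)$. Let $x\in\mathcal X$ be rational, independent of the noise, and counted in $\mathcal I$. Suppose that
$$\epsilon\le\frac{c_0\,\sigma}{\sqrt{m+\ln(N\mathcal I/\delta)}}.$$
Then extreme points $p_1,\dots,p_N$ of $\mathcal P$ can be computed in time polynomial in $\mathcal I$, $N$ and $1/\delta$ such that, with probability at least $1-\delta$,
$$\beta(x)=\frac1N\sum_{i=1}^N\big\{a(x)^Tp_i+v_i^T\hat\xi^i+\epsilon\|v_i\|\big\},\qquad v_i=C(x)p_i .$$
On this event, the uniform distribution on the points $\hat\xi^i+\epsilon v_i/\|v_i\|$ attains $\beta(x)$. A sample with $v_i=0$ is not moved.

*Proof.* By (5), condition (4) holds with $\kappa=3\epsilon$. The polytope $\mathcal P$ has at most $2^{\mathrm{poly}(\mathcal I)}$ extreme points, each of encoding length $\mathrm{poly}(\mathcal I)$. In particular, we may take $\bar L=2^{\mathrm{poly}(\mathcal I)}$.

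Consider the difference between the values $H(\cdot,\hat\xi^i)$ of two extreme points. If their slopes differ, it is Gaussian with standard deviation at least $2^{-\mathrm{poly}(\mathcal I)}$. If their slopes agree, it is either zero or at least $2^{-\mathrm{poly}(\mathcal I)}$ in absolute value. A union bound gives $\tau=2^{-\mathrm{poly}(\mathcal I)}\delta/N$ such that, with probability at least $1-\delta/2$, every $\tau$-optimal extreme point at every sample is optimal.

Choose the least $T\ge1$ with $\kappa\bar L2^{-T}\le\tau/2$, and put $\eta=\delta/(22T^2N)$. Then $\ln(1/\eta)=O(\ln(N\mathcal I/\delta))$, so Theorem 1 applies if $c_0$ is small enough. With probability at least $1-\delta/2$, Algorithm 1 returns a $\tau/2$-optimal point at every sample.

Write each of these points as a convex combination of extreme points, which takes polynomial time [25]. Since $H$ is convex in $p$, one of them is $\tau/2$-optimal. Comparing values to accuracy $\tau/4$ selects a $\tau$-optimal one, which is optimal. The formula for $\beta(x)$ now follows from (3).

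The stated distribution lies in the ball. By (1), its expected cost is at least the displayed value, so it attains $\beta(x)$. ∎

### B. Constraint Generation for Every Order

The optimal decision depends on the samples, and it can place a few of them at points where Algorithm 1 fails. We show that only $\tilde O(n)$ samples are affected at a time.

Let $D\ge10$ be a known upper bound on all dimensions, on $N$, $\epsilon$ and $\sigma$, and on the absolute values of the entries of $c$, $A_j$, $b_j$, $\bar\xi^i$ and all points of $\mathcal X$ and $\mathcal P$. Let $K_1$ be a large absolute constant.

---
**Algorithm 2.** Constraint generation for (2)

Set $\bar L=D^{K_1}$, $T=\lceil3K_1\log_2D\rceil$, $\eta=1/(11T^2N)$ and $\kappa=10^{-4}\sigma/\lceil\sqrt{m+\ln(1/\eta)}\,\rceil$. Run the ellipsoid method in the affine hull of $\mathcal X$. At a query point outside $\mathcal X$, cut with a violated inequality. At a query point $x_t\in\mathcal X$, proceed as follows.

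1. Round $x_t$ to the nearest point $x'$ of the grid $D^{-K_1}\mathbb Z^n$.
2. For every sample, and every power $\lambda$ of $1+1/N$ in $[D^{-K_1},D^{K_1}]$, run Algorithm 1 with $a(x')$, $C(x')$ and $\Omega_\lambda$. Reuse the earlier results if $x'$ has been visited.
3. Let $\mathcal S_t$ consist of all outputs and all points $p_0$. Cut with a subgradient of $J_{\mathcal S_t}$ at $x_t$.

Return the query point $\hat x$ with the smallest value $\hat J=J_{\mathcal S_t}(x_t)$.

---

**Theorem 3.** Let Assumptions 1–2 hold, let $r\in(1,\infty]$, and put $\bar\rho=\epsilon\sqrt{m+\ln(N\ln D)}/\sigma$. After a time polynomial in $\mathcal I$, $N$ and $\ln D$, with probability at least $1-1/D$, both $J(\hat x)-J^*$ and $|\hat J-J^*|$ are at most
$$9\epsilon L\Big[(K\bar\rho)^{r-1}+\Big(\frac{Kn\ln D}{N}\Big)^{1-1/r}\Big]+\frac1D,\tag{11}$$
where $K$ is an absolute constant. For $r=\infty$ and $\bar\rho<1/K$, the first term is zero.

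*Proof.* *Step 1: few failures at every grid point.* Assign independent random bits in advance to every triple $(x',\lambda,i)$. Fix a pair $(x',\lambda)$ for which (4) holds. Its $N$ runs are independent. By Theorem 1, each misses the accuracy $\kappa\bar L2^{-T}\le D^{-3}$ with probability at most $1/N$. So $N_b$ or more of them fail with probability at most $\binom N{N_b}N^{-N_b}\le1/N_b!$.

There are $D^{O(n)}$ relevant pairs. For a suitable $N_b=O(n\ln D)$, with probability at least $1-1/D$, each of them has fewer than $N_b$ failures and every sample has norm $D^{O(1)}$. We work on this event.

All functions $J_{\mathcal S}$ are then $D^{O(1)}$-Lipschitz, with an exponent independent of $K_1$. For large $K_1$, rounding $x_t$ changes them by at most $D^{-3}$, and the slopes at $x'$ have norm at most $L'=L+D^{-4}$.

*Step 2: accuracy of the cuts.* Fix $x'$, omit it from the notation, and let $\mathcal S$ be the set generated there. Put
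$$\zeta=\max\{(3q\epsilon/\kappa)^{r-1},\ (N_b/N)^{1/q}\}.$$
We claim that
$$\beta-\beta_{\mathcal S}\le3\epsilon L'\min\{1,\zeta\}+D^{-3}.\tag{12}$$
Since $\mathcal S$ contains the points $p_0$, the value $\beta_{\mathcal S}$ is at least the sample average of $Q$. The value $\beta$ exceeds that average by at most $\epsilon L'$. This proves (12) when $\zeta\ge1$.

Let $\zeta<1$ and $\lambda_0=\zeta L'$. Since $(q-1)(r-1)=1$ for finite $r$, condition (5) holds with $L'$ in place of $L$ for all $\lambda\ge\lambda_0$. For $r=\infty$ it holds because $3\epsilon<\kappa$. At a failed sample, the point $p_0$ loses at most $\epsilon L'^q\lambda_0^{1-q}$. Every multiplier $\lambda'\ge\lambda_0$ used by the algorithm therefore satisfies
$$G_{\mathcal S}(\lambda')\ge G_{\mathcal P}(\lambda')-\frac{N_b}N\epsilon L'^q\lambda_0^{1-q}-D^{-3}\ge\beta-\epsilon\lambda_0-D^{-3}.$$
This proves (12) for $r=\infty$.

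For finite $r$, the derivative of $\epsilon\lambda/r+\Omega_\lambda(v)$ in $\lambda$ is $\frac\epsilon r(1-(\|v\|/\lambda)^q)$. So the infimum of $G_{\mathcal S}$ may be restricted to $\lambda\le L'$. Given such a $\lambda$, let $\lambda'$ be the smallest multiplier used that is at least $\max\{\lambda,\lambda_0\}$. Then $\lambda'-\lambda\le\lambda_0+L'/N\le2\lambda_0$. The sum in (3) is nonincreasing in $\lambda$, so
$$G_{\mathcal S}(\lambda)\ge G_{\mathcal S}(\lambda')-2\epsilon\lambda_0\ge\beta-3\epsilon\lambda_0-D^{-3}.$$
This proves (12).

*Step 3: the ellipsoid method.* Let $x^*$ be optimal. Choose $\iota=D^{-O(1)}$ so that $J\le J^*+D^{-3}$ on $\mathcal X'=x^*+\iota(\mathcal X-x^*)$. After polynomially many steps, the ellipsoid has smaller volume than $\mathcal X'$ [25]. Some $y\in\mathcal X'$ has then been removed by a subgradient cut, say at $x_t$. Hence
$$\hat J\le J_{\mathcal S_t}(x_t)\le J_{\mathcal S_t}(y)\le J(y)\le J^*+D^{-3}.$$
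By (12) and Step 1,
$$J^*\le J(\hat x)\le\hat J+3\epsilon L'\min\{1,\zeta\}+3D^{-3}.$$
Now (11) follows from $q^{r-1}\le e$ and $3\epsilon/\kappa=O(\bar\rho)$. Values and subgradients of the explicit convex functions $J_{\mathcal S_t}$ are needed only to accuracy $D^{-3}$, which takes polynomial time [25]. ∎

**Remark (other distributions).** Suppose that the samples are independent with densities $f_i$, and that $\int f_i^2/\tilde f_i\le K_2$ for some mixtures $\tilde f_i$ of the laws $\mathcal N(\cdot,\sigma^2I)$. By the Cauchy–Schwarz inequality, an event of probability $\eta$ under $\tilde f_i$ has probability at most $\sqrt{K_2\eta}$ under $f_i$. The proofs use only independence, failure bounds for single samples, and a bound on the sample norms. So Theorems 2–3 extend to such samples of bounded norm, with constants depending on $K_2$.

For example, the uniform density $f$ on $[0,1]^m$ qualifies with $\sigma=1/m$ and $\tilde f=f*\varphi_\sigma$. Each coordinate contributes a factor of at most $1+3\sigma$ to the integral, so $K_2\le e^3$.

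## V. Hardness with Gaussian Samples

Throughout this section the samples are independent standard Gaussian vectors, so $\sigma=1$. Only $b(\xi)$ is uncertain. Real numbers in the constructions are rounded to polynomially many digits, which has a negligible effect.

### A. Two Ingredients of the Reductions

By [26], there is $c'>0$ for which the following problem is NP-hard. Given a 3-CNF formula in which each of the $n_0$ variables occurs in five clauses, distinguish the case that it is satisfiable (YES) from the case that every assignment violates at least a fraction $c'$ of the clauses (NO).

Let $\mathcal W\subset\mathbb R_+^{2n_0}$ have one coordinate per literal. Require that complementary literals sum to $1$, and that the literals of each clause sum to at least $1$. The polytope $\mathcal W$ contains the vector with all entries $1/2$, and the entries of each of its points sum to $n_0$. With $c_2=4c'/27$,
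$$\max_{w\in\mathcal W}\|w\|^2=n_0\ \text{ (YES)},\qquad\max_{w\in\mathcal W}\|w\|^2\le(1-c_2)n_0\ \text{ (NO)}.\tag{13}$$
For the NO case, round $w$ to a nearest assignment. Every violated clause has a literal with value in $[1/3,1/2]$. So at least $c'n_0/3$ variables contribute at most $5/9$ each to $\|w\|^2$.

The second ingredient is a standard estimate for the worst-case conditional value-at-risk. It concentrates the transport budget on a fraction $\pi$ of the mass.

**Lemma 3.** Let $F$ be $L$-Lipschitz, let $\pi\in(0,1]$, and put $d=\epsilon\pi^{-1/r}$. Define $F^d(\xi)=\max_{\|\xi'-\xi\|\le d}F(\xi')$ and
$$\mathcal M(F)=\max\Big\{\sum_i\pi_iF(\hat\xi^i):\ 0\le\pi_i\le\frac1N,\ \sum_i\pi_i=\pi\Big\}.$$
Then
$$\mathcal M(F^d)\le\min_u\Big\{\pi u+\sup_{W^r(\mathbb F,\mathbb F_N)\le\epsilon}\mathbb E_{\mathbb F}(F-u)_+\Big\}\le\mathcal M(F)+\pi dL.$$
The scalar $u$ may be restricted to any compact interval that contains $F(\hat\xi^i)+[0,dL]$ for all $i$.

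*Proof.* Move mass $\pi_i$ from $\hat\xi^i$ to a maximizer of $F$ within distance $d$. The resulting distribution lies in the ball. For every $u$, it gives a value of at least $\sum_i\pi_iF^d(\hat\xi^i)$. This is the lower bound.

By linear programming duality, $\mathcal M(F)=\pi u_0+\frac1N\sum_i(F(\hat\xi^i)-u_0)_+$ for some $u_0$ among the values $F(\hat\xi^i)$. Put $u=u_0+(1-1/r)dL$. For $r=\infty$, this choice gives the upper bound directly. For finite $r$, Young's inequality $t\le(1-1/r)d+t^r/(rd^{r-1})$ gives
$$(F(\xi)-u)_+\le(F(\hat\xi^i)-u_0)_++\frac{L\|\xi-\hat\xi^i\|^r}{rd^{r-1}}.$$
Under an optimal coupling, the last term has expectation at most $\pi dL/r$. This is the upper bound. ∎

If $F$ is a recourse function with dual polytope $\mathcal P$, then so is $(F-u)_+$, with dual polytope $\{(t,p)\ge0:\ t\le1,\ B^Tp\le tz\}$. The minimization in Lemma 3 is therefore an instance of (2).

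### B. A Network Whose Longest Path Is Nearly Deterministic

A random sample normally breaks the ties on which a hardness proof depends. To preserve them, we build a small linear program whose slope is large but whose value hardly varies.

**Lemma 4.** For every $\gamma'>0$ there is an integer $s\ge4$ with the following property. For every power $h$ of $s$, a directed acyclic network can be constructed in time polynomial in $h$ such that:

(i) every source–sink path has $h$ arcs, and there are at most $e^{2h}$ such paths;

(ii) with independent standard Gaussian arc lengths, the length $Y$ of the longest path satisfies $\mathbb P(|Y-\mathbb EY|>th^{\gamma'})\le e^{1-t}$ for all $t\ge0$.

*Proof.* Level $0$ is a single arc. Level $j+1$ consists of $2^s$ parallel branches, each a series of $s$ copies of level $j$. Level $j$ has $(s2^s)^j$ arcs, and its paths have $h=s^j$ arcs. The logarithm of its number of paths is $(s\ln2)(s^j-1)/(s-1)\le2h$. This proves (i).

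We use the following facts [27]. A random variable $Y$ with a log-concave density and standard deviation $\varsigma$ has density at most $1/\varsigma$. It satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$ and $\mathbb P(|Y-\mathbb EY|>t\varsigma)\le e^{1-t}$. Its distribution and survival functions are log-concave, and independent sums preserve log-concavity. The maximum of independent copies is then log-concave too, since its density is proportional to the original density times a power of the distribution function.

It follows that the longest path $Y_j$ of level $j$ is log-concave. Let $\varsigma_j$ be its standard deviation. Let $S$ be a sum of $s$ independent copies of $Y_j$, and define $y$ by $\mathbb P(S>y)=2^{-s}$. Since $2^{-s}<1/e$, we have $y>\mathbb ES$.

The tail bound gives $\mathbb E\exp(|Y_j-\mathbb EY_j|/(2\varsigma_j))\le1+e<4$. Markov's inequality then yields $y-\mathbb ES\le2s\varsigma_j\ln8$. The logarithm of the survival function of $S$ is concave, and it falls by at least $s\ln2-1$ between $\mathbb ES$ and $y$. So the density $f_S$ of $S$ satisfies
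$$2^sf_S(y)\ge\frac{s\ln2-1}{2s\varsigma_j\ln8}\ge\frac{0.106}{\varsigma_j}.$$
The density of $Y_{j+1}$ at $y$ is $2^sf_S(y)(1-2^{-s})^{2^s-1}$, which is at least $0.106/(e\varsigma_j)$. Hence $\varsigma_{j+1}\le26\varsigma_j$, and $\varsigma_j\le26^j$. Choosing $s$ with $s^{\gamma'}\ge26$ proves (ii). ∎

### C. Optimality of the Radius Term

**Theorem 4.** There is an absolute constant $c_1>0$ with the following property. Fix $r\in[1,\infty]$ and rational numbers $\gamma\in(0,1/2)$, $\alpha$ and $\alpha'\ge0$. Consider the instances with $n=1$, $\epsilon=m^{-\alpha}$ and $N=\lceil m^{\alpha'}\rceil$. If $r=\infty$, assume that $\rho\ge m^\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates $J^*$ within
$$c_1\,\epsilon L\,\min\{1,\rho\,m^{-\gamma}\}^{r-1}\tag{14}$$
with probability at least $2/3$ on every such instance. For $r=\infty$, the same holds for evaluating $\beta$ at a fixed decision.

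*Proof.* *Step 1: the instance.* Apply Lemma 4 with $\gamma'=\gamma/4$, and let $h$ be the least power of $s$ with $h\ge n_0^{4/\gamma}$. Put $m=K_3n_0^2h$ for a large absolute integer $K_3$. Take one copy of the network for each of the $2n_0$ literals. Give each arc $e$ an independent vector $a_e\sim\mathcal N(0,I/m)$, drawn independently of the samples.

Let $Y^j(\xi)$ be the length of the longest path in copy $j$ under the arc lengths $a_e^T\xi$, and define
$$F(\xi)=\max_{w\in\mathcal W}\sum_{j=1}^{2n_0}w_jY^j(\xi).$$
This is a recourse function of polynomial size. Its dual polytope consists of a point $w\in\mathcal W$ together with a flow of value $w_j$ in each copy $j$.

Use the instance of Lemma 3 with $d=\max\{\epsilon,m^{\gamma-1/2}\}$ and $\pi=(\epsilon/d)^r$. Then (14) equals $c_1\pi dL$. With probability $1-o(1)$, a fixed interval of polynomial length suffices for $u$.

*Step 2: the slopes.* The vector of a path is the sum of its vectors $a_e$, and has law $\mathcal N(0,hI/m)$. Put $\iota=c_2/(4n_0)$. With probability $1-o(1)$, every path vector has squared norm in $[(1-\iota)h,(1+\iota)h]$, and any two path vectors from different copies have inner product in $[-\iota h,\iota h]$. Indeed, there are at most $(2n_0e^{2h})^2$ conditions, and each fails with probability at most $2e^{-c\iota^2m}$ for an absolute $c>0$, by Bernstein's inequality.

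On this event, for every $w\in\mathcal W$ and every choice of one path vector $v_j$ in each copy,
$$\Big|\,\Big\|\sum_jw_jv_j\Big\|^2-h\|w\|^2\Big|\le\iota hn_0^2=\frac{c_2}4hn_0.\tag{15}$$
By path decomposition, every slope is a convex combination of vectors $\sum_jw_jv_j$. So $L^2\le2hn_0$ in both cases. In the NO case, (13) gives $L^2\le(1-3c_2/4)hn_0$.

*Step 3: near-ties at every sample.* Conditionally on $\hat\xi^i$, the arc lengths are independent Gaussians of variance $\|\hat\xi^i\|^2/m$. With probability $1-o(1)$, this variance is at most $4$ for all $i$. Lemma 4(ii) and a union bound show that, with probability $1-o(1)$,
$$|Y^j(\hat\xi^i)-Y^{j'}(\hat\xi^i)|\le\tau:=O(h^{\gamma/4}\ln m)\qquad\text{for all }i,j,j'.$$
Every $w\in\mathcal W$ is therefore within $n_0\tau$ of optimal at every sample.

In the YES case, take a satisfying assignment $w$ together with the longest paths at $\hat\xi^i$. This gives an affine minorant of $F$. Its value at $\hat\xi^i$ is at least $F(\hat\xi^i)-n_0\tau$, and by (15) its slope has squared norm at least $(1-c_2/4)hn_0$. Hence
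$$F^d(\hat\xi^i)\ge F(\hat\xi^i)+d\sqrt{(1-c_2/4)hn_0}-n_0\tau.$$
Since $d\sqrt h\ge m^\gamma/(\sqrt{K_3}\,n_0)$ and $n_0\le h^{\gamma/4}$,
$$\frac{n_0\tau}{d\sqrt{hn_0}}=O\big(n_0^{3/2}h^{\gamma/4}m^{-\gamma}\ln m\big)=O(m^{-3\gamma/8}\ln m)=o(1).$$

*Step 4: the decision.* By Lemma 3, with probability $1-o(1)$,
$$\frac{J^*-\mathcal M(F)}{\pi d\sqrt{hn_0}}\ \begin{cases}\ge\sqrt{1-c_2/4}-o(1)&\text{(YES)},\\[2pt]\le\sqrt{1-3c_2/4}&\text{(NO)}.\end{cases}$$
The two square roots differ by at least $c_2/4$, and $\mathcal M(F)$ is computable by linear programming. With $c_1=c_2/12$, an error of $c_1\pi dL$ changes the ratio by at most $\sqrt2c_2/12<c_2/8$. The reduction draws the samples itself, so such an estimate decides the formula with bounded error.

For $r=\infty$ we have $\pi=1$ and $d=\epsilon$. Taking $Q=F$ with no first stage gives $\beta=\mathcal M(F^d)$, which obeys the same two bounds. ∎

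### D. Optimality of the Sample Size Term

The last result explains why Theorem 2 concerns a fixed decision. A first stage can cancel the noise of one sample.

**Theorem 5.** Fix $r\in[1,\infty]$ and rational numbers $\gamma>0$ and $\alpha$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates $J^*$ within $\epsilon LN^{-(1-1/r)-\gamma}$ with probability at least $2/3$ on every instance with $\epsilon=m^{-\alpha}$.

*Proof.* Write $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^{2n_0}$. Put $N=\lceil n_0^{4/\gamma}\rceil$ and $\pi=1/N$, and define
$$F_x(\xi)=\xi_0+n_0^{-2}\max_{w\in\mathcal W}|w^T(\xi'-x)|.$$
This is a recourse function of polynomial size. Use the instance of Lemma 3, with first-stage variables $(u,x)$ in a box of polynomial size. Then $L^2=1+n_0^{-4}\max_{w\in\mathcal W}\|w\|^2$.

Let $i^*$ be the sample with the largest coordinate $\xi_0$. For any $x$, take a longest $w\in\mathcal W$ and choose its sign so that its inner product with $\hat\xi'^{\,i^*}-x$ is nonnegative. This shows that $F_x^d(\hat\xi^{i^*})\ge\hat\xi_0^{i^*}+dL$.

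Now take $x=\hat\xi'^{\,i^*}$. With probability $1-o(1)$, we have $F_x(\hat\xi^i)\le\hat\xi^i_0+O(1/n_0)$ for all $i$. The Gaussian hazard rate at $y$ is at most $|y|+1$. So the two largest of $N$ standard Gaussians are within $t\le1$ of each other with probability $O(t\sqrt{\ln N})$. Consequently, $\max_iF_x(\hat\xi^i)=\hat\xi_0^{i^*}$ with probability $1-o(1)$.

On this event, the two bounds of Lemma 3 give
$$J^*=\hat\xi_0^{i^*}/N+\epsilon LN^{-(1-1/r)}.$$
The assumed estimate therefore determines $L$ within $O(n_0^{-4})$. By (13), the values of $L$ in the YES and NO cases differ by at least $c_2n_0^{-3}/3$. This decides the formula. ∎

Table I summarizes Theorems 2–4.

**Table I.** Best polynomial-time error for $J^*$ in units of $\epsilon L$, when $N$ is large enough that the sample size term is negligible. For $1<r<\infty$, the entries hold up to factors $m^{\gamma}$ with $\gamma>0$ arbitrary.

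| Order | $r=1$ | $r=2$ | $1<r<\infty$ | $r=\infty$ |
|---|---|---|---|---|
| $\rho$ below a small constant | constant | $\rho$ | $\rho^{r-1}$ | no radius term, and exact evaluation of $\beta$ |
| $\rho\ge m^\gamma$ | constant | constant | constant | constant |

## VI. Conclusion

With random samples, the difficulty of a Wasserstein DR two-stage linear program is governed by the order of the ball and by $\epsilon\sqrt m/\sigma$. For order $\infty$, the worst-case cost and distribution are exactly computable below the radius scale $\sigma/\sqrt m$, and the cost is hard to approximate any power of $m$ above it. For finite orders, we obtained the optimal exponents of the polynomial-time error in the radius and the sample size. Order one stays hard at every inverse polynomial radius.

Three questions remain open. The algorithms are correct with high probability but do not certify optimality. The range between constant $\rho$ and $\rho=m^{o(1)}$ is not classified. The dependence of (11) on $n$ has no matching lower bound.
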